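# HOW LATE CAN GENERALIZATION START UNDER A KNOWN DISTRIBUTION?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of VC dimension $d$ can be predicted better than chance from $2d$ examples, and parities need about $d$. We ask where prediction begins when the instance space is finite, the distribution is fixed and known, and computation is free. We show that $d$ examples are not enough. For all large $d$ there is a class of VC dimension at most $d$ for which $1.12d$ noise-free examples from the *uniform* distribution give only an exponentially small advantage.

In the other direction we prove a sharp law. Suppose that labels can be assigned on-line to $t$ random instances so that, except with probability exponentially small in $t$, no concept agrees with them. Then for large $t$, $(1+\epsilon)t/K$ examples with independent classification noise give a constant advantage, where $K$ is the capacity of the noise channel in nats. The constant $1/K$ is optimal at every noise rate. Without noise, this replaces $2d$ by $(1+\epsilon)d/\ln 2\approx1.443d$ for intersection-closed classes of VC dimension $d$ and for classes with mistake bound $d$. For general VC classes the exact constant remains open, between $1.12$ and $2$.

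## 1 Introduction

The first question about a learning curve is where it leaves the level of random guessing. Helmbold and Warmuth [8] proved that this happens by $2d-\Omega(\sqrt{d\log d})$ examples for every class of VC dimension $d$. Their argument counts labelings: near $2d$ instances, a noticeable fraction of all labelings is realized by no concept. Lower bounds for weak learning were studied by Goldman, Kearns and Schapire [5]. The standard hard class is that of the parities, which under the uniform distribution need $d-O(\log d)$ examples for an inverse polynomial advantage. Leading constants are known when the sample is much larger than $d$ [9, 10], but those results concern the tail of the curve.

Fine, Gilad-Bachrach, Shamir and Tishby [3] start from this gap between $d$ and $2d$ and turn to distributions that are fixed and known. There prediction can begin much earlier, and they use such early predictors to learn in the presence of noise. We study the other side of their setting: how long can prediction be delayed although the distribution is known, and how does the delay depend on the noise?

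A natural guess is that parities are the worst case, so that $(1+o(1))d$ examples always suffice. We disprove this. We know of no earlier lower bound above $d$ for a fixed and known distribution. We also give a replacement for the counting argument. It needs just *one* unrealizable labeling, provided that this labeling can be produced on-line, and we determine exactly how many examples such a labeling is worth.

Our noise model is that of Angluin and Laird [1], in which every label is flipped independently with probability $\eta<\frac12$. It differs from the persistent noise of [3] only when an instance is repeated. The learner knows $\eta$. Throughout we write

$$\rho=1-2\eta,\qquad K=\ln2+\eta\ln\eta+(1-\eta)\ln(1-\eta).$$

Thus $K=\ln 2$ when there is no noise.

### 1.1 Summary of Results

Let $X$ be a finite instance space, $\mathcal D$ a distribution on $X$, and $\mathcal C\subseteq\{-1,+1\}^X$ a nonempty class. None of our upper bounds depends on the size of $X$ or of $\mathcal C$.

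**Definition 1** *A predictor $\hat P$ is a randomized map from a sample $S$ and an instance $x$ to a label. The* advantage from $k$ examples *is*

$$\mathrm{Adv}_k=\max_{\hat P}\ \min_{c\in\mathcal C}\ E\,[\hat P(S,x)\,c(x)],$$

*where $S$ consists of $k$ independent noisy examples of $c$ drawn according to $\mathcal D$, and $x\sim\mathcal D$ is independent of $S$. The predictor may depend on $\mathcal C$, $\mathcal D$ and $\eta$.*

Advantage $\gamma$ means error probability $(1-\gamma)/2$.

**Definition 2** *A* labeling rule *of length $t$ assigns labels $y_1,\dots,y_t$ to instances $x_1,\dots,x_t$, where $y_i$ is a function of $x_1,\dots,x_i$. Its* survival probability *is*

$$\pi=\Pr_{x_1,\dots,x_t\sim\mathcal D}\,[\,\exists c\in\mathcal C\ \ \forall i:\ c(x_i)=y_i\,].$$

The labels produced by a rule may be very atypical. They may all be positive, for example. Our first result says that if they are rarely realizable, then ordinary noisy samples are already informative.

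**Theorem 1** *Let $\epsilon,\delta\in(0,1]$, and suppose that some labeling rule of length $t\ge1$ has $\pi<\frac{\epsilon}{5}e^{-\delta t}$. Put*

$$s=\frac{(1+\epsilon)\,t}{K},\qquad \gamma=\frac{\delta\epsilon^3}{2048}.$$

*Then $\mathrm{Adv}_k\ge\gamma$ for every $k\ge s+\sqrt{s/\gamma}$.*

A class has *mistake bound* $d$ if some deterministic on-line algorithm makes at most $d$ mistakes on every sequence labeled by a concept of the class. Its VC dimension is then at most $d$ [11]. A class is *intersection-closed* if the positive regions of its concepts are closed under intersection.

**Corollary 1** *For every $\epsilon\in(0,1]$ there are $\gamma>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\mathcal C$ either have mistake bound $d$, or be intersection-closed with VC dimension $d$. Then under every known distribution and at every noise rate, $(1+\epsilon)d/K$ examples give advantage at least $\gamma$.*

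The constant in Theorem 1 cannot be improved, even for the simplest rule.

**Theorem 2** *For every $\eta<\frac12$ and $\epsilon\in(0,1)$ there is $\delta>0$ such that, for all large $t$, some class on $\{0,1\}^t$ has the following two properties under the uniform distribution.*

1. *The rule that labels $t$ instances positive has $\pi\le e^{-\delta t}$.*
2. *$\mathrm{Adv}_k\le e^{-\delta t}$ for all $k\le(1-\epsilon)t/K$.*

In particular, a class may fail to shatter almost every set of $t$ instances and still allow no prediction from $1.44t$ noise-free examples. To bound the VC dimension, one has to prevent the shattering of *every* set. Our last result does this.

**Theorem 3** *For every sufficiently large $d$ there is a class on $\{0,1\}^n$, $n=\Theta(d)$, with mistake bound $d$, and hence with VC dimension at most $d$, such that under the uniform distribution and without noise*

$$\mathrm{Adv}_k\le 2^{-\Omega(d)}\qquad\text{for all } k\le1.12\,d .$$

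Measured by the mistake bound, the latest possible start of noise-free generalization under a known distribution therefore lies between $1.12d$ and $1.443d$ for large $d$. It is neither $d$ nor $2d$. Measured by the VC dimension, the lower bound is the same, but we improve on $2d$ only for the classes covered by Theorem 1.

## 2 Forbidden Labelings

We prove Theorem 1 in the contrapositive. To each subclass we attach a potential that measures how long its labels can look random. We show that for most instances, *either* label lowers the potential only slightly. A class that is hard to predict therefore survives many steps of any labeling rule.

Measuring a learning curve by the information in the labels follows Haussler, Kearns and Schapire [6]. The step that controls an adversarial label is to optimize the prior anew for every subclass. The optimal prior satisfies an equalizing condition, analogous to the one for a capacity-achieving input distribution [4], and this removes the first-order effect of the label.

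For $u\in[-1,1]$ define

$$\psi(u)=(1+u)\ln(1+u)-u,\qquad \phi(u)=\tfrac12\big(\psi(u)+\psi(-u)\big).$$

Both functions are convex and nonnegative. The value $\phi(u)$ is the Kullback–Leibler divergence of a sign with mean $u$ from a fair sign, and $K=\phi(\rho)$. We need the following inequality, which is proved in Section 3.

**Lemma 1** *For every $u\in[-1,1]$,*

$$\max\{\psi(u),\,u^2/2\}\ \le\ \phi(\rho u)/K\ \le\ u^2. \tag{1}$$

Let $\nu$ be a prior on $\mathcal C$ and let $s\ge0$. Draw $c\sim\nu$, and then a sequence $S$ of noisy examples of $c$ whose length is Poisson with mean $s$. Denote the law of $S$ by $P_\nu$, and write $P_c$ when $\nu$ is concentrated on $c$. The density of $P_\nu$ with respect to a sample with fair random labels is

$$Z_\nu(S)=\sum_c\nu(c)\prod_{(x,y)\in S}\big(1+\rho\,y\,c(x)\big).$$

Define

$$\Delta(\nu,s)=E_{S\sim P_\nu}\ln Z_\nu(S),\qquad g_S(x)=E\,[c(x)\mid S].$$

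Let $b_i=E\,\phi(\rho g_S(x))$, where $S$ has exactly $i$ examples and $x\sim\mathcal D$. The posterior means form a martingale, so by Jensen's inequality $0\le b_0\le b_1\le\dots\le K$. By the chain rule, a sample of length $j$ has divergence $b_0+\dots+b_{j-1}$ from fair labels. Averaging over the Poisson length shows that $\Delta$ is jointly continuous, that it is convex in $s$ with $\Delta(\nu,0)=0$, and that

$$\frac{\partial}{\partial s}\Delta(\nu,s)=E_{x\sim\mathcal D}\,E_{S\sim P_\nu}\,\phi(\rho g_S(x)). \tag{2}$$

Since $Z_\nu\ge\nu(c)Z_c$, we also have $\Delta(\nu,s)\ge Ks-\ln|\mathcal C|$.

Fix $\sigma\in(0,1)$. The *potential* of a nonempty subclass $V\subseteq\mathcal C$ is

$$\Phi(V)=\max\{\,\sigma Ks-\Delta(\nu,s)\ :\ s\ge0,\ \nu\text{ a prior on }V\,\}. \tag{3}$$

The maximum is attained, by continuity and the lower bound on $\Delta$. Write $V_{x,y}=\{c\in V: c(x)=y\}$.

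**Lemma 2** *If $\Phi(V)>0$, then there is a function $\beta_V:X\to[0,\infty)$ with $E_{x\sim\mathcal D}\,\beta_V(x)=\sigma$ and the following property. Whenever $\beta_V(x)<\frac12$, for both labels $y$ the class $V_{x,y}$ is nonempty and*

$$\Phi(V_{x,y})\ \ge\ \Phi(V)-\frac{\beta_V(x)}{1-\sqrt{2\beta_V(x)}}. \tag{4}$$

**Proof:** Let $(\nu,s)$ attain the maximum in (3), and put

$$\beta_V(x)=\frac1K\,E_{S\sim P_\nu}\,\phi(\rho g_S(x)).$$

Since $\Phi(V)>0$ we have $s>0$. Hence the derivative in $s$ of the expression in (3) vanishes, and (2) gives $E\,\beta_V=\sigma$.

For $c$ in the support of $\nu$ let $F(c)=E_{S\sim P_c}\ln Z_\nu(S)$. This is finite because $\nu(c)Z_c\le Z_\nu\le2^{|S|}$. For every prior $\nu'$ whose support lies in that of $\nu$,

$$\Delta(\nu',s)=\sum_c\nu'(c)F(c)+\mathrm{KL}(P_{\nu'}\|P_\nu). \tag{5}$$

Fix $c$ in the support and take $\nu'=(1-h)\nu+h\,\mathbf 1_c$. This is a prior for small $h$ of either sign, and $\mathrm{KL}(P_{\nu'}\|P_\nu)\le \mathrm{KL}(\nu'\|\nu)=O(h^2)$. So (5) reads

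$$\Delta(\nu',s)=\Delta(\nu,s)+h\,\big(F(c)-\Delta(\nu,s)\big)+O(h^2).$$

As $\nu$ minimizes $\Delta(\cdot,s)$ among the priors on $V$, it follows that

$$F(c)=\Delta(\nu,s)\qquad\text{for every } c \text{ in the support of }\nu. \tag{6}$$

Now fix $x$ with $\beta_V(x)<\frac12$. Write $g=g_S(x)$ and $\bar g=E_{P_\nu}g=E_{c\sim\nu}c(x)$. By (1),

$$\bar g^2\le E\,g^2\le2\beta_V(x)<1 .$$

Both labels of $x$ therefore have positive probability under $\nu$. Let $\nu'$ be $\nu$ conditioned on $c(x)=y$. By Bayes' rule $dP_{\nu'}/dP_\nu=(1+yg)/(1+y\bar g)$, and so

$$\mathrm{KL}(P_{\nu'}\|P_\nu)=\frac{E\,\psi(yg)-\psi(y\bar g)}{1+y\bar g}\ \le\ \frac{\beta_V(x)}{1-\sqrt{2\beta_V(x)}}. \tag{7}$$

The inequality uses (1), the evenness of $\phi$, and $\psi\ge0$. By (5) and (6), the left side of (7) equals $\Delta(\nu',s)-\Delta(\nu,s)$. Using the pair $(\nu',s)$ in the definition of $\Phi(V_{x,y})$ gives (4). □

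**Proof of Theorem 1:** Take $\sigma=\delta\epsilon^2/256$. We first show that

$$\Phi(\mathcal C)<(1+\epsilon/2)\,\sigma t. \tag{8}$$

Suppose not. For a subclass $V$ with $\Phi(V)>0$, call $x$ *good for $V$* if $\beta_V(x)\le\epsilon^2/128$. By Markov's inequality, the good instances have probability at least $1-\delta/2\ge e^{-\delta}$.

Run the labeling rule on a modified sequence of instances, starting from $V_0=\mathcal C$. As long as $\Phi(V_{i-1})>0$, draw $x_i$ from $\mathcal D$ conditioned on being good for $V_{i-1}$. Let the rule choose $y_i$, and set

$$V_i=(V_{i-1})_{x_i,y_i},\qquad \ell_i=\frac{\beta_{V_{i-1}}(x_i)}{1-\epsilon/8}.$$

By Lemma 2, $V_i$ is nonempty and $\Phi(V_i)\ge\Phi(V_{i-1})-\ell_i$. If the potential ever reaches zero, draw the remaining instances from $\mathcal D$ and set the remaining $\ell_i$ to zero.

Conditioning $\beta_V$ on being below a threshold cannot raise its mean. Hence $E\sum_i\ell_i\le\sigma t/(1-\epsilon/8)$, and

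$$\Pr\Big[\sum_i\ell_i\ge\Phi(\mathcal C)\Big]\le\frac1{(1+\epsilon/2)(1-\epsilon/8)}\le\frac1{1+\epsilon/4}\le1-\frac\epsilon5 .$$

Outside this event the potential stays positive, so $V_t$ is nonempty and some concept agrees with the rule. The probability of any sequence under $\mathcal D^t$ is at least $e^{-\delta t}$ times its probability in the modified process. Thus $\pi\ge\frac\epsilon5e^{-\delta t}$, contrary to the assumption. This proves (8).

Now let $\nu$ be any prior on $\mathcal C$ and let $s=(1+\epsilon)t/K$. By (3) and (8), $\Delta(\nu,s)>\epsilon\sigma t/2$. By convexity, (2) and (1),

$$\Delta(\nu,s)\le s\,\frac{\partial}{\partial s}\Delta(\nu,s)\le sK\,E\,|g_S(x)|\le2t\,E\,|g_S(x)| .$$

Hence $E|g_S(x)|\ge\epsilon\sigma/4=2\gamma$ for the Poisson sample.

Let $a_j$ be the value of $E|g_S(x)|$ for a sample of exactly $j$ examples. It is the average advantage under $\nu$ of the predictor $\mathrm{sign}\,g_S(x)$. It is at most $1$, and by Jensen's inequality it is nondecreasing in $j$. By Chebyshev's inequality, the Poisson length exceeds $k\ge s+\sqrt{s/\gamma}$ with probability at most $\gamma$. Therefore $a_k\ge\gamma$.

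So against every prior, some predictor has average advantage at least $\gamma$. There are finitely many concepts and finitely many deterministic predictors, so the minimax theorem gives $\mathrm{Adv}_k\ge\gamma$. □

## 3 Noise Tolerance

The factor $1/K$ in Theorem 1 comes from Lemma 1, which compares the cost of an adversarial label with the information in a random noisy one. We prove the lemma, and then build a class from its case of equality, $u=-1$.

**Proof of Lemma 1:** Let $v=|u|$ and $e_i=\frac1{2i(2i-1)}$. We have

$$\psi(u)=\sum_{j\ge2}\frac{(-u)^j}{j(j-1)},\qquad \phi(u)=\sum_{i\ge1}e_iu^{2i}.$$

Bounding $v^{2i+1}$ by $v^{2i}$ gives

$$\max\{\psi(u),u^2/2\}\le\psi(-v)\le\sum_{i\ge1}w_iv^{2i},\qquad w_i=e_i\Big(1+\frac{2i-1}{2i+1}\Big),$$

and $\sum_i w_i=\psi(-1)=1$. Also $\phi(\rho u)/K=\sum_iw_i'v^{2i}$, where $w'_i=e_i\rho^{2i}/K$ and $\sum_iw'_i=1$. This already gives the upper bound $u^2$.

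The ratio $w_i/w_i'$ increases with $i$. Hence there is an index $i_0$ with $w_i\le w_i'$ for $i\le i_0$ and $w_i\ge w'_i$ for $i>i_0$. Consequently

$$\sum_i(w_i-w_i')\,v^{2i}=\sum_i(w_i-w'_i)\,(v^{2i}-v^{2i_0})\le0 . \qquad\square$$

Both of our lower bounds use two standard tools. The first is Wyner's soft covering lemma [12], in a one-shot form (see Cuff [2]). We include its short proof.

**Lemma 3 [soft covering]** *Let $W,Y$ be random variables with finite ranges, and let $\imath=\ln\frac{P(Y\mid W)}{P(Y)}$. If $W_1,\dots,W_N$ are independent copies of $W$, then for every $\lambda$,*

$$E\,\Big\|\frac1N\sum_{j=1}^NP(\cdot\mid W_j)-P(\cdot)\Big\|_1\le2\Pr[\imath>\lambda]+\sqrt{e^\lambda/N}. \tag{9}$$

**Proof:** Split $P(y\mid w)$ into two parts, according to whether it exceeds $e^\lambda P(y)$. The part that does contributes at most $2\Pr[\imath>\lambda]$. The other part has second moment at most $e^\lambda P(y)^2$, so the average of $N$ copies has standard deviation at most $P(y)\sqrt{e^\lambda/N}$. Sum over $y$. □

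**Lemma 4** *Fix a prior on $\mathcal C$. Given $k+1$ instances, consider the $\ell_1$ distance between the law of their noisy labels and the uniform law on $\{-1,+1\}^{k+1}$. If its expectation over independent instances from $\mathcal D$ is $\zeta$, then $\mathrm{Adv}_k\le\zeta/\rho$.*

**Proof:** Give a predictor the first $k$ examples and the last instance. Its correlation with the last noisy label is $\rho$ times its average advantage. With uniform labels this correlation would be zero, so it is at most $\zeta$. □

The class for Theorem 2 has a hidden index that forces a small fraction $\alpha$ of the instances to be negative. A positive label rules out a fraction $\alpha$ of the indices. A random noisy example carries only about $\alpha K$ nats about the index.

**Proof of Theorem 2:** Let $\alpha=\epsilon/3$ and $N=\lceil e^{(1-\alpha)\alpha t}\rceil$. Choose independent bits $A_u(x)$, for $u\le N$ and $x\in\{0,1\}^t$, each equal to $1$ with probability $1-\alpha$. The class consists of all concepts whose positive region is contained in $\{x:A_u(x)=1\}$ for some $u$.

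Among $t$ random instances, two coincide with probability at most $t^22^{-t}$. Hence, on average over the bits,

$$E\,\pi\le t^22^{-t}+N(1-\alpha)^t\le t^22^{-t}+2e^{-\alpha^2t}.$$

Use the following prior. Choose $u$ uniformly. Make each $x$ with $A_u(x)=1$ positive independently with probability $\frac1{2(1-\alpha)}$, and make all other instances negative. Given $A_u(x)$, the noisy label of $x$ has mean $-\rho$ if the bit is $0$, and mean $\rho\alpha/(1-\alpha)$ if it is $1$. On average over the bit, the label is fair. By (1), the mutual information between the bit and the label is

$$I=\alpha\,\phi(\rho)+(1-\alpha)\,\phi\Big(\frac{\rho\alpha}{1-\alpha}\Big)\le\frac{K\alpha}{1-\alpha}.$$

Let $k=\lfloor(1-\epsilon)t/K\rfloor$, so that $(k+1)I\le(1-2\alpha)\alpha t+1$. Fix $k+1$ distinct instances, and let $W_u$ be the restriction of $A_u$ to them. The law of their noisy labels is $\frac1N\sum_uP(\cdot\mid W_u)$, and $P(\cdot)$ is uniform.

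Apply (9) with $\lambda=(1-\frac32\alpha)\alpha t$. Here $\imath$ is a sum of $k+1$ independent bounded terms of mean $I$, so the first term is $e^{-\Omega(t)}$ by Hoeffding's inequality. The second term is at most $e^{-\alpha^2t/4}$. Repeated instances add at most $2(k+1)^22^{-t}$, so $E\,\zeta=e^{-\Omega(t)}$.

Some choice of the bits therefore has $\pi+\zeta=e^{-\Omega(t)}$. Lemma 4 and the monotonicity of $\mathrm{Adv}_k$ in $k$ complete the proof. □

## 4 Applications for the VC Dimension

We first exhibit labeling rules for the two families in Corollary 1. The second rule is based on the closure algorithm [7].

**Proof of Corollary 1:** Let $\epsilon'=\epsilon/5$ and $t=\lceil(1+\epsilon')d\rceil$. If $\mathcal C$ has mistake bound $d$, use the rule that always contradicts the on-line algorithm. Since $t>d$, it has $\pi=0$.

If $\mathcal C$ is intersection-closed, put $y_i=-1$ when every concept that is positive on $x_1,\dots,x_{i-1}$ is also positive on $x_i$, and put $y_i=+1$ otherwise. No concept agrees with these labels up to and including the first $-1$.

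Call a position of a sequence *free* if some concept is positive on the whole sequence, and some concept is negative at that position only. By taking intersections, we see that the instances at the free positions are shattered. So there are at most $d$ free positions.

Let $E_i$ be the event that position $i$ is free in $x_1,\dots,x_i$. If the rule survives, then all its labels are positive and all the events $E_i$ occur. The events $E_{i+1},\dots,E_t$ are unchanged by permuting $x_1,\dots,x_i$, so given them, $E_i$ has probability at most $d/i$. Hence

$$\pi\le\prod_{i=d+1}^t\frac di\le e^{-(t-d)^2/2t}\le e^{-\epsilon'^2t/8}.$$

In both cases Theorem 1 applies for large $d$, with parameters $\epsilon'$ and $\delta=\epsilon'^2/16$. Since $s\ge d$, the term $\sqrt{s/\gamma}$ is $o(s)$ uniformly in $\eta$. The required sample size is thus at most $(1+\epsilon)d/K$. □

We turn to Theorem 3. The class of Theorem 2 has a huge VC dimension, since it shatters each set $\{A_u=1\}$. We keep only as many concepts under each index as are needed to make the labels look random. The result is a two-level random code, of the kind used in superposition coding (cf. [2]).

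The two levels are exhausted by different labels. Positive labels exhaust the first level quickly. After that the surviving concepts are biased, and negative labels exhaust the second level quickly. An on-line algorithm can choose which kind of mistake it makes, whereas a random sample contains both labels in equal proportions.

**Proof of Theorem 3:** Put

$$R=\tfrac12\ln3-\tfrac13\ln2,\qquad R'=\ln2-R,\qquad \theta=\frac R{\ln(3/2)}=0.78491\ldots$$

Let $\epsilon=1/20000$, $m=\lfloor d/0.89271\rfloor$ and $n=\lceil\epsilon^2m\rceil$. Let $N_1=\lceil e^{Rm}\rceil$ and $N_2=\lceil e^{R'm}\rceil$. For $u\le N_1$, $v\le N_2$ and $x\in\{0,1\}^n$, choose independent bits with

$$\Pr[A_u(x)=1]=\tfrac23,\qquad\Pr[B_{u,v}(x)=1]=\tfrac34 .$$

The class consists of the concepts $c_{u,v}$, where $c_{u,v}(x)=+1$ if and only if $A_u(x)=B_{u,v}(x)=1$.

*The labels look random.* Use the uniform prior on pairs $(u,v)$, and let $k=\lfloor1.12d\rfloor$. Since $1.12\cdot0.89271<1-\epsilon$, we have $k+1\le(1-\epsilon)m$ for large $d$.

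A single label is fair, because $\frac23\cdot\frac34=\frac12$. Its conditional entropy given the bit $A_u(x)$ is $\frac23(2\ln2-\frac34\ln3)=R'$. Its mutual information with that bit is therefore $R$.

Fix $k+1$ distinct instances, and let $W_u$ be the restriction of $A_u$ to them. Let $\mu_u$ be the law of their labels under $c_{u,v}$ with $v$ uniform. Let $P(\cdot\mid W_u)$ be the law of the labels when the $B$-bits are drawn afresh, and let $U$ be the uniform law. Then

$$\Big\|\frac1{N_1}\sum_u\mu_u-U\Big\|_1\le\Big\|\frac1{N_1}\sum_uP(\cdot\mid W_u)-U\Big\|_1+\frac1{N_1}\sum_u\big\|\mu_u-P(\cdot\mid W_u)\big\|_1. \tag{10}$$

For the first term, use (9) with $N=N_1$ and $\lambda=(1-\epsilon/2)Rm$. Here $\imath$ is a sum of $k+1$ independent bounded terms of mean $R$.

For the second term, condition on $W_u$. Then $\mu_u$ is the empirical law of $N_2$ independent draws from $P(\cdot\mid W_u)$. Use (9) with $W=Y$, $N=N_2$ and $\lambda=(1-\epsilon/2)R'm$, and then average over $W_u$. Now $\imath=-\ln P(Y\mid W_u)$ is a sum of $k+1$ independent bounded terms of mean $R'$.

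By Hoeffding's inequality, both terms of (10) have expectation $e^{-\Omega(m)}$. Repeated instances add at most $2(k+1)^22^{-n}$. So $E\,\zeta=e^{-\Omega(m)}$. By Markov's inequality and Lemma 4, $\mathrm{Adv}_k=e^{-\Omega(m)}$ with probability $1-o(1)$ over the bits.

*Few indices survive, whatever the instances.* Put

$$t_1=\lceil(\theta+2\epsilon)m\rceil,\qquad t_2=\lceil(1-\theta+\epsilon)m/2\rceil,\qquad J=\lceil2\epsilon m\rceil .$$

We claim that with probability $1-o(1)$ both of the following hold.

1. For every set $T_1$ of $t_1$ instances, fewer than $J$ indices $u$ have $A_u=1$ on all of $T_1$.
2. For every $u$ and all disjoint sets $T_1,T_2$ of sizes $t_1,t_2$, fewer than $J$ indices $v$ have $B_{u,v}=1$ on all of $T_1$ and $B_{u,v}=0$ on all of $T_2$.

By the choice of $\theta$, we have $e^{Rm}(2/3)^{\theta m}=1$ and $e^{R'm}(3/4)^{\theta m}=2^{(1-\theta)m}$. So for fixed $u,T_1,T_2$ and large $m$, the expected numbers of such indices are

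$$N_1(2/3)^{t_1}\le2\,(4/9)^{\epsilon m}\le2^{-\epsilon m},$$

$$N_2(3/4)^{t_1}4^{-t_2}\le2\,(9/16)^{\epsilon m}\,2^{-\epsilon m}\le2^{-\epsilon m}.$$

Different indices are independent. Hence the probability that at least $J$ of them qualify is at most $(2^{-\epsilon m})^J\le2^{-2\epsilon^2m^2}$. Since $t_1+t_2\le m$, there are at most $N_12^{nm}=2^{\epsilon^2m^2+O(m)}$ choices of $u,T_1,T_2$. The union bound proves the claim.

Fix bits for which properties 1 and 2 hold and $\mathrm{Adv}_k=e^{-\Omega(m)}$.

*The on-line algorithm.* Let the target be $c_{u^*,v^*}$. On an instance it has seen before, the algorithm repeats the known label. On new instances it works in three stages.

In the first stage it predicts $-1$ until it has made $t_1$ mistakes. These mistakes form a set $T_1$ on which $A_{u^*}=B_{u^*,v^*}=1$. Let $L$ be the list of all $u$ with $A_u=1$ on $T_1$. It contains $u^*$, and $|L|<J$ by property 1.

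In the second stage it treats an instance $x$ as follows.

- If some $u\in L$ has $A_u(x)=0$, it predicts $-1$. After a mistake it removes this $u$ from $L$, since $u\ne u^*$. There are fewer than $J$ such mistakes.
- Otherwise it predicts $+1$. In this case $A_{u^*}(x)=1$, so a mistake shows that $B_{u^*,v^*}(x)=0$. After a mistake it adds $x$ to a set $T_2$, which is initially empty.

The second stage ends when $|T_2|=t_2$. By property 2, fewer than $J^2$ pairs $(u,v)$ are then candidates for the target. In the third stage the algorithm predicts by a majority vote of the remaining candidates, which costs at most $2\log_2J$ further mistakes.

Since $(1+\theta)/2<0.89246$, for large $m$ the total number of mistakes is at most

$$t_1+t_2+J+2\log_2J\le\Big(\frac{1+\theta}2+5\epsilon\Big)m\le0.89271\,m\le d .$$

On a shattered set an adversary can force a mistake at every instance, so the VC dimension is at most $d$ as well. □

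## 5 Conclusions and Further Research

Knowing the distribution does not guarantee that generalization starts by the VC dimension. Even under the uniform distribution, the learning curve can stay flat for a constant factor longer. The cause is an asymmetry between the labels. One label can eliminate concepts faster than an average example does, and this keeps the VC dimension small without helping a learner that sees random examples. Theorems 1 and 2 give the exact price of this effect for on-line labelings: each forbidden label costs one nat sent through the noise channel.

We have not determined the worst-case constant for the VC dimension. It is at least $1.12$ and at most $2$, and we made no attempt to optimize the lower bound. The main open question is whether it is smaller than $2$. VC dimension $d$ provides a forbidden labeling of every $d+1$ instances, but that labeling may depend on all the instances at once. Our proof needs each instance to be independent of the earlier labels.

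The predictors of Theorem 1 come from the minimax theorem and need not be efficient. It would be interesting to know whether an efficient mistake-bounded algorithm yields an efficient noise-free predictor at the same sample size.
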